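# Uncertainty Sampling Converges to a Local Minimum of the Zero-One Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling repeatedly labels a point near the current decision boundary and refits a convex loss on all the labels collected. Mussmann and Liang (2018b) proposed that this procedure implicitly minimizes the non-convex zero-one loss. Their guarantee concerns a random iterate and stationary points of a smoothed loss, and it needs a ridge penalty of order $n^{2/3}$ for $n$ labels. We prove convergence for the zero-one loss itself, with a constant penalty and no exploration. We consider logistic regression with a shrinking query band, for smooth distributions whose Bayes classifier need not be linear. If the critical points of the zero-one loss are non-degenerate and the penalty is large enough, then with high probability the whole sequence of classifiers converges to a local minimizer, with excess error $O(\log n/n)$. For noisy labels, we also prove that the average squared gradient of the zero-one loss vanishes almost surely for every positive penalty.

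## 1 Introduction

Uncertainty sampling is among the oldest and most widely used methods in active learning (Lewis and Gale, 1994). Its training set is strongly biased, so under misspecification it need not have the same limit as passive learning. It sometimes outperforms training on the fully labeled data (Schohn and Cohn, 2000), and it sometimes settles on a poor classifier (Dasgupta and Hsu, 2008).

Mussmann and Liang (2018b) explained both effects by observing that each refit resembles a preconditioned stochastic gradient step on the zero-one loss. Their experiments show convergence to local minima of that loss. To our knowledge, a proof of this convergence has remained open. The difficulty is that the step sizes depend on the entire history, and they can be large because queries near the boundary reveal little about the length of the weight vector. Our contributions are the following:

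- We prove that, with high probability, uncertainty sampling with a sufficiently large constant penalty escapes saddle points and converges to a local minimizer of the zero-one loss.
- We bound the excess error over that minimizer by $C(\lambda+\log n)/n$ for all $n$ simultaneously, where $\lambda$ is the penalty.
- For every $\lambda>0$ and noisy labels, we show that the average squared gradient is at most $n^{-1/5+o(1)}$ almost surely, even if critical points are degenerate.

### 1.1 Paper Structure

Section 2 reviews earlier work. Section 3 defines the algorithm and collects our tools. Section 4 describes the dynamics, Section 5 states the convergence theorems, and Section 6 discusses their scope. The proofs are in Appendices A to D.

## 2 Related Work

The closest result is the convergence theorem of Mussmann and Liang (2018b). They allow general smooth scores and fix a query scale $r$, which defines a smoothed zero-one loss $Z_r$. They show that $\nabla Z_r$ at a randomly chosen iterate tends to zero in probability. This requires $\lambda=\Omega(n^{2/3})$ and a surrogate that is exactly linear near zero, which excludes the logistic loss. Boundedness of the iterates is assumed. We treat linear scores and let the scale shrink, so that the objective is the actual classification error.

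Other analyses simplify the refitting loop. Mussmann and Liang (2018a) study a two-stage variant with a fraction of random queries, and Cui and Lu (2026) study two-stage refitting in high dimension. Raj and Bach (2022) and Liu and Li (2023) replace refitting with gradient steps of prescribed size. Their main rates require separability and convexity of an induced loss, respectively.

Sequential design contains a version of the algorithm with a scalar covariate (Wu, 1985), for which Ying and Wu (1997) obtain robustness to misspecification through truncation. General consistency theorems for adaptive regression assume a correct model. They also need the smallest eigenvalue of the design to dominate the logarithm of the largest (Lai and Wei, 1982; Chen, Hu and Ying, 1999). Proposition 4.5 shows that this condition fails here.

For self-tuning regulators, Liu (2026) derives logarithmic information growth from a least squares energy identity. Lemma 3.1(c) is a logistic counterpart of such an identity. Saddle avoidance is classical when step sizes are prescribed (Pemantle, 1990; Ge et al., 2015). To handle a history-dependent preconditioner, we use the Gaussian barrier from the proof of Hopf's maximum principle.

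## 3 Background and Preliminaries

**Notation.** We write $\|x\|_M^2=x^\top Mx$, and $\sigma_1(M)\le\sigma_2(M)$ for the two smallest eigenvalues of $M$. For a unit vector $u$, let $\Pi_u=I-uu^\top$. The symbol $\mathbb E_n$ denotes expectation given the first $n$ labeled points. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the data distribution and on $\min\{\lambda,1\}$. We omit integer rounding of times.

### 3.1 Settings

Let $d\ge2$. The covariate $x\in\mathbb R^d$ has density $p$, the label is $y\in\{-1,1\}$, and $\eta(x)=\mathbb E[y\mid x]$. The zero-one loss of $\theta\neq0$ is
$$R(\theta)=\mathbb P(y\,x^\top\theta\le0).$$

**Assumptions.**

- **(A1)** The functions $p$ and $p\eta$ are $C^2$ on $\mathbb R^d$ and vanish outside the unit ball. Every hyperplane through the origin meets $\{p>0\}$.
- **(A2)** Every critical point of $R$ on the unit sphere has a non-singular Hessian on the tangent space.

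We assume (A1) throughout. Neither assumption links the labels to a linear model, and $R$ may have many local minima and saddle points.

For a unit vector $u$, define
$$f(u)=\int_{u^\perp}p,\qquad h(u)=\frac1{f(u)}\int_{u^\perp}x\,\eta p,\qquad \Sigma(u)=\frac1{f(u)}\int_{u^\perp}xx^\top p .$$
These functions are even. Parametrizing $u^\perp$ locally by rotations shows that they are $C^2$. Compactness and differentiation of $R(u)=\frac12-\frac12\int\operatorname{sign}(x^\top u)\,\eta p$ give
$$f(u)\asymp1,\qquad \Sigma(u)\succeq c\Pi_u,\qquad \nabla R(u)=-f(u)h(u).\tag{1}$$
In particular, $R$ is $C^3$.

### 3.2 Maximum Likelihood Estimator

We scale the logistic loss as $\log(1+e^{-2yx^\top\theta})$. Minimizing its sum with a ridge penalty is equivalent to maximizing
$$\Lambda_n(\theta)=\sum_{t\le n}\big[y_tx_t^\top\theta-\log\cosh(x_t^\top\theta)\big]-\frac\lambda2\|\theta\|^2 .$$
Let $\theta_n$ be the maximizer, $r_n=\|\theta_n\|$ and $u_n=\theta_n/r_n$. If $\theta_n=0$, let $u_n$ be a fixed unit vector.

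> **Algorithm 1: Uncertainty sampling**
>
> **Input:** a penalty $\lambda>0$, any $k\ge0$ labeled seed points in the unit ball, and widths $0<\rho_n\le(n+1+\lambda)^{-2}$.
>
> For $n=k,k+1,\dots$:
> 1. Compute $\theta_n$ and $u_n$.
> 2. Draw fresh unlabeled points until one satisfies $|x^\top u_n|\le\rho_n$.
> 3. Call it $x_{n+1}$ and query its label $y_{n+1}$.

By (A1),
$$\mathbb E_n[y_{n+1}x_{n+1}]=h(u_n)+O(\rho_n),\qquad \mathbb E_n[x_{n+1}x_{n+1}^\top]=\Sigma(u_n)+O(\rho_n).\tag{2}$$

Our analysis follows the *gain* $G_n=\Lambda_n(\theta_n)\ge0$. We also use
$$V_n=\lambda I+\sum_{t\le n}x_tx_t^\top,\qquad H_n=\lambda I+\sum_{t\le n}\operatorname{sech}^2(x_t^\top\theta_n)\,x_tx_t^\top,$$
$$\ell_n=\|x_{n+1}\|^2_{H_n^{-1}},\qquad \mu_n=x_{n+1}^\top\theta_n,\qquad \Delta_n=\theta_{n+1}-\theta_n .$$

**Lemma 3.1.** *The following hold for every label sequence.*

*(a) We have $\frac\lambda2r_n^2\le G_n\le\frac12\|\theta_n\|_{V_n}^2\le C(1+r_n^2)G_n$ and $\|\theta_n\|_{H_n}^2\le CG_n$.*

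*(b) We have $\big\|\sum_{t\le n}y_tx_t\big\|^2_{V_n^{-1}}\le2G_n$.*

*(c) We have $\sum_{n\ge k}|\mu_n|\le3/\lambda$. For $n\ge k$,*
$$c\ell_n-2|\mu_n|\le G_{n+1}-G_n\le C\ell_n+2|\mu_n| .$$
*Moreover, $\|\Delta_n\|\le2/\lambda$ and*
$$\Delta_n=(y_{n+1}-\tanh\mu_n)\bar H_n^{-1}x_{n+1},\qquad e^{-2\|\Delta_n\|}H_n\preceq\bar H_n\preceq(e^{2\|\Delta_n\|}+\ell_n)H_n .$$

Thus a query near the boundary increases the gain by about $\ell_n$, whichever label is returned.

### 3.3 Concentration

Let $\epsilon_t$ be martingale differences with predictable bounds $|\epsilon_t|\le c_t$. By Hoeffding's lemma, $\exp(s\sum_{t\le n}\epsilon_t-\frac{s^2}2\sum_{t\le n}c_t^2)$ is a supermartingale for each $s$. Hence
$$\mathbb P\Big(\exists n:\ \Big|\sum_{t\le n}\epsilon_t\Big|\ge a,\ \sum_{t\le n}c_t^2\le b\Big)\le2e^{-a^2/(2b)} .\tag{3}$$
We apply this entrywise to vectors and matrices. We also use the elliptical potential lemma (Abbasi-Yadkori, Pál and Szepesvári, 2011). For any sequence in the unit ball,
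$$\sum_{n<N}\|x_{n+1}\|^2_{V_n^{-1}}\le 2d\max\{1,\lambda^{-1}\}\log(1+N/\lambda).\tag{4}$$

## 4 Dynamics of Uncertainty Sampling

In this section, (A1) and (A2) hold, $k\le\sqrt\lambda$, and $\lambda$ exceeds a constant depending on the distribution. Put $N_0=\exp(\lambda^{1/10})$.

### 4.1 Step size

**Lemma 4.1.** *For $n\le N_0$, we have $r_n\le1$ and $G_n\le1+C\log(1+n/\lambda)$. With probability at least $1-\exp(-c\lambda^{1/3})$, for all $n\ge\lambda$,*
$$\sigma_2(V_n)\ge cn,\qquad G_n\ge c\log(1+n/\lambda).\tag{5}$$

The gain determines the step size that refitting induces on the sphere.

**Lemma 4.2.** *Let $\lambda\le n\le N_0$. Suppose that (5) holds at time $n$ and that $u_n^\top V_nu_n\le10\lambda$. Set $\gamma_n=n^{-1}\sqrt{\lambda/G_n}$. There is a matrix $P_n$, known at time $n$, with $c\Pi_{u_n}\preceq P_n\preceq C\Pi_{u_n}$ and*
$$u_{n+1}-u_n=\gamma_nP_n\,y_{n+1}x_{n+1}+O(\gamma_n/\sqrt n).\tag{6}$$
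*There is also a constant $\varepsilon_0>0$ such that, whenever $0<\beta\gamma_n\le\varepsilon_0$,*
$$\mathbb E_n\,e^{\beta(R(u_{n+1})-R(u_n))}\le1+\beta\gamma_n\big(C\gamma_n-c\|\nabla R(u_n)\|^2\big).\tag{7}$$

### 4.2 Reaching a local minimizer

For $n\le2\lambda$, the condition $u_n^\top V_nu_n\le10\lambda$ is automatic. This period is long enough to escape all saddle points.

**Lemma 4.3.** *There is a constant $K$ with the following property. Let $\tau$ be the first $n\ge\lambda$ at which $u_n$ is within distance $K\lambda^{-1/4}$ of a local minimizer of $R$. Then $\tau<2\lambda$ with probability at least $1-\exp(-c\lambda^{1/3})$.*

We denote this minimizer by $u^*$.

### 4.3 Staying near the minimizer

**Lemma 4.4.** *With probability at least $1-\exp(-c\lambda^{1/4})$, we have $\tau<2\lambda$ and $\|u_n-u^*\|^2\le\lambda^{3/4}/n$ for all $\tau\le n\le N_0$.*

Eventually the gain exceeds $\lambda$, and the penalty no longer controls the steps. The component of $\theta_n$ along $u^*$ might then vanish or change sign. We exclude this by working directly with the likelihood equations.

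**Proposition 4.5.** *With probability at least $1-\exp(-c\lambda^{1/40})$, the conclusion of Lemma 4.4 holds and, for every $n>N_0$,*
$$\|u_n-u^*\|^2\le C\,\frac{\lambda+\log n}{n},\qquad \sigma_1(V_n)\le C(\lambda+\log n).$$

## 5 Convergence of Uncertainty Sampling

**Theorem 5.1.** *Assume (A1) and (A2). There are constants $\lambda_0$ and $C$, depending only on the distribution, such that the following holds for $\lambda\ge\lambda_0$ and every seed of size $k\le\sqrt\lambda$. With probability at least $1-\exp(-\lambda^{1/50})$, there is a strict local minimizer $u^*$ of $R$ on the sphere such that, for all $n\ge1$,*
$$\|u_n-u^*\|^2+|R(u_n)-R(u^*)|\le C\,\frac{\lambda+\log n}{n}.$$

*Proof.* The distance bound is trivial for $n\le2\lambda$. For larger $n$ it follows from Lemma 4.4 and Proposition 4.5. Since $\nabla R(u^*)=0$, we have $|R(u)-R(u^*)|\le C\|u-u^*\|^2$. ∎

Confidence $1-\delta$ therefore needs a penalty that is polylogarithmic in $1/\delta$ and independent of the number of labels. If the budget $n$ is known, choosing $\lambda=\log n$ gives excess error $O(\log n/n)$ with probability tending to one, without knowledge of $\lambda_0$. For comparison, $1/n$ is already the minimax order for actively learning a threshold at which $\eta$ crosses zero linearly (Castro and Nowak, 2008). If every local minimum of $R$ is global, the algorithm learns a best halfspace through the origin.

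The next theorem covers every penalty and does not use (A2).

**Theorem 5.2.** *Assume (A1) and $\sup_x|\eta(x)|<1$. For every $\lambda>0$ and every seed, almost surely*
$$\frac1N\sum_{n<N}\|\nabla R(u_n)\|^2\le N^{-1/5+o(1)} .$$

## 6 Discussion

These results confirm the picture of Mussmann and Liang (2018b) for logistic regression. Refitting a convex loss on boundary queries optimizes the zero-one loss locally, with no exploration, truncation or step-size schedule.

Our theorems concern halfspaces through the origin and a rapidly shrinking band. They do not cover a fixed finite pool or a boundary that can leave the support of the data. We have not tracked the dependence on $d$ or optimized the exponents $1/50$ and $1/5$. For small $\lambda$ we prove only average stationarity, and we do not know whether the last iterate must converge in that case.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
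- F. Bach (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- R. Castro and R. Nowak (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory* 54.
- K. Chen, I. Hu and Z. Ying (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Annals of Statistics* 27.
- H. Cui and Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- S. Dasgupta and D. Hsu (2008). Hierarchical sampling for active learning. *ICML*.
- R. Ge, F. Huang, C. Jin and Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
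- D. Lewis and W. Gale (1994). A sequential algorithm for training text classifiers. *SIGIR*.
- S. Liu and X. Li (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.
- Z. Liu (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.
- S. Mussmann and P. Liang (2018a). On the relationship between data efficiency and error for uncertainty sampling. *ICML*.
- S. Mussmann and P. Liang (2018b). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.
- A. Raj and F. Bach (2022). Convergence of uncertainty sampling for active learning. *ICML*.
- G. Schohn and D. Cohn (2000). Less is more: active learning with support vector machines. *ICML*.
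- C. F. J. Wu (1985). Efficient sequential designs with binary data. *JASA* 80.
- Z. Ying and C. F. J. Wu (1997). An asymptotic theory of sequential designs based on maximum likelihood recursions. *Statistica Sinica* 7.

## A Gain and Step Size

**Proof of Lemma 3.1.** (a) Put $m_t=x_t^\top\theta_n$. The equation $\theta_n^\top\nabla\Lambda_n(\theta_n)=0$ gives
$$G_n=\frac\lambda2r_n^2+\sum_{t\le n}\varphi(m_t),\qquad \varphi(m)=m\tanh m-\log\cosh m .$$
Since $\varphi'(m)=m\operatorname{sech}^2m$, we have $c\min\{m^2,1\}\le\varphi(m)\le m^2/2$. The claims follow from $|m_t|\le r_n$ and $m^2\operatorname{sech}^2m\le\min\{m^2,1\}$.

(b) Use $\log\cosh m\le m^2/2$ and maximize the resulting quadratic lower bound on $\Lambda_n$.

(c) Since $G_n\le n$, part (a) gives $|\mu_n|\le\sqrt{2n/\lambda}\,\rho_n$. These bounds sum to at most $3/\lambda$.

We have $\nabla\Lambda_{n+1}(\theta_n)=(y_{n+1}-\tanh\mu_n)x_{n+1}$. Let $\bar H_n\succeq\lambda I$ be the average of $-\nabla^2\Lambda_{n+1}$ on the segment $[\theta_n,\theta_{n+1}]$. This gives the formula for $\Delta_n$ and the bound $\|\Delta_n\|\le2/\lambda$.

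Now use $x_{n+1}x_{n+1}^\top\preceq\ell_nH_n$ and the self-concordance bound $|(\log\operatorname{sech}^2)'|\le2$ (Bach, 2010). They show that $-\nabla^2\Lambda_{n+1}$ satisfies the stated comparison with $H_n$ along the whole segment. As $\ell_n\le1/\lambda$ and $|\mu_n|\le3/\lambda$, Taylor expansion at $\theta_{n+1}$ yields
$$G_{n+1}-\Lambda_{n+1}(\theta_n)\asymp\|\Delta_n\|_{H_n}^2\asymp\ell_n .$$
Finally, $|\Lambda_{n+1}(\theta_n)-G_n|\le2|\mu_n|$. ∎

**Proof of Lemma 4.1.** For $n\le k$, we have $G_n\le n^2/(2\lambda)\le1/2$. If $r_t\le1$ for all $t<n$, then $H_t\succeq cV_t$ at those times. Lemma 3.1(c) and (4) then give $G_n\le1+C\log(1+n/\lambda)$. For $n\le N_0$ this implies $r_n^2\le2G_n/\lambda\le1$, which completes the induction.

By (3), with the stated probability, the martingale part of $\sum_{k<t\le n}x_tx_t^\top$ has norm at most $n^{2/3}$ for all $n\ge\lambda$. By (1) and (2), its compensator dominates
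$$c\Big((n-k)I-\sum_{k\le t<n}u_tu_t^\top\Big)-CI .$$
The second largest eigenvalue of $\sum u_tu_t^\top$ is at most $(n-k)/2$. Hence $\sigma_2(V_n)\ge cn$ and $\sum_{k<t\le n}\|x_t\|^2\ge cn$. Since $\ell_t\ge\|x_{t+1}\|^2/(t+\lambda)$, Lemma 3.1(c) and summation by parts give the lower bound on $G_n$. ∎

**Proof of Lemma 4.2.** Write $\Pi=\Pi_{u_n}$ and $(x,y)=(x_{n+1},y_{n+1})$. Lemma 3.1(a) gives $r_n^2\asymp G_n/\lambda$, so $r_n\gamma_n\asymp1/n$. Lemma 4.1 gives $H_n\asymp V_n$ and
$$c\lambda^{0.45}\le n\gamma_n\le C\sqrt\lambda .\tag{8}$$
In particular, $1/n\le\gamma_n\le C/\sqrt n$.

Let $e$ be a unit eigenvector for $\sigma_1(V_n)$. Then $cn(1-(e^\top u_n)^2)\le u_n^\top V_nu_n\le10\lambda$. Thus every unit vector $\xi\perp u_n$ has $(e^\top\xi)^2\le C\lambda/n$, and
$$\frac1{2n}\le\xi^\top V_n^{-1}\xi\le\frac{(e^\top\xi)^2}{\lambda}+\frac Cn\le\frac Cn .$$
So $P_n=\Pi H_n^{-1}\Pi/(r_n\gamma_n)$ has the required bounds.

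Since $\|x-\Pi x\|\le\rho_n$, we also obtain $\ell_n\le C/n$. Therefore
$$\|\Delta_n\|\le C\sqrt{\ell_n/\lambda}\le Cr_n/\sqrt n .$$
By Lemma 3.1(c), $\bar H_n$ and $H_n$ agree as quadratic forms up to a factor $1+O(n^{-1/2})$. Hence $\xi^\top\Delta_n=y\,\xi^\top H_n^{-1}\Pi x+O(n^{-3/2})$ for each $\xi$ as above. Equivalently,
$$\Pi\Delta_n/r_n=\gamma_nP_nyx+O(\gamma_n/\sqrt n).$$
The vector $u_{n+1}$ is the normalization of $u_n+\Pi\Delta_n/(r_n+u_n^\top\Delta_n)$, which proves (6).

Let $g=\|\nabla R(u_n)\|$ and $F=R(u_{n+1})-R(u_n)$. By Taylor expansion, (1), (2) and (6), we have $|F|\le C\gamma_n(g+\gamma_n)$ and
$$\mathbb E_nF\le-c\gamma_ng^2+C\gamma_ng/\sqrt n+C\gamma_n^2\le-c\gamma_ng^2+C\gamma_n^2 .$$
The last step uses Young's inequality and $1/n\le\gamma_n$. For small $\varepsilon_0$, (7) follows from $e^s\le1+s+s^2$ on $[-1,1]$. ∎

## B Escaping Saddle Points

In Appendices B and C, all processes are stopped at the first time $T_0\ge\lambda$ at which (5) fails. The stated failure probabilities include $\mathbb P(T_0<\infty)$.

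**Proof of Lemma 4.3.** Put $\gamma=\lambda^{-1/2}$. For $\lambda\le n\le2\lambda$, Lemma 4.2 applies with $\gamma_n\asymp\gamma$. By the *drift* of a function $\Phi$ we mean $\mathbb E_n\Phi(u_{n+1})-\Phi(u_n)$. We construct a function of size $O(\log\lambda)$ whose drift is at most $-c\gamma$ before $\tau$. All constants are fixed before $\lambda$ is taken large.

The critical set $\mathcal C$ is finite by (A2), and $\|\nabla R(u)\|\asymp\operatorname{dist}(u,\mathcal C)$. Define
$$\delta(u)=\frac{\operatorname{dist}(u,\mathcal C)}{\sqrt\gamma},\qquad W_s(u)=\frac{R(u)-R(s)}\gamma\quad(s\in\mathcal C).$$
Then $|W_s(u)|\le C\|u-s\|^2/\gamma$.

**Step 1: functions of the loss.** Fix a constant $\varepsilon>0$ so small that (7) applies with $\beta=\varepsilon/\gamma$. Suppose that $\psi'>0$ and that $e^{-\varepsilon w}\psi'(w)$ is non-increasing. Integration gives, for either sign of $t$,
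$$\psi(w+t)-\psi(w)\le\psi'(w)(e^{\varepsilon t}-1)/\varepsilon .$$
By (7), the drift of $\psi(W_s)$ is therefore at most
$$\gamma\,\psi'(W_s(u_n))\big(C_1-c_1\delta(u_n)^2\big),\tag{9}$$
where $c_1,C_1$ do not depend on $\psi$. Choose $K\ge1$ with $C_1\le c_1K^2/2$. Then choose $w_0$ such that $|W_s(u)|<w_0$ whenever $\|u-s\|\le K\sqrt\gamma$.

**Step 2: barriers.** Let $\mathcal S\subset\mathcal C$ consist of the critical points that are not local minimizers. The Hessian at each $s\in\mathcal S$ has a negative eigenvalue. Moving along the corresponding eigenvector, we find a constant $K'\ge K+1$ and a unit vector $s'$ with $\|s'-s\|=K'\sqrt\gamma$ such that
$$W_s\le-w_0\quad\text{on}\quad\mathcal B_s=\{u:\|u-s'\|<\sqrt\gamma\}.$$

Set $\chi_s(u)=\exp(-B_0\|u-s'\|^2/\gamma)$ and $\varrho=\|u_n-s'\|/\sqrt\gamma$. By (1), (2) and (6), the increment $u_{n+1}-u_n$ has norm $O(\gamma)$, and its conditional mean has norm at most $C\gamma^{3/2}(\varrho+K')$.

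If $\|u_n-s'\|\le1$, then $\|\Pi_{u_n}(u_n-s')\|^2\ge\frac34\|u_n-s'\|^2$, and so
$$\mathbb E_n\big[(u_n-s')^\top(u_{n+1}-u_n)\big]^2\ge c\gamma^3\varrho^2 .$$
The third derivatives of $\chi_s$ are $O(\gamma^{-3/2})$. By Taylor expansion, its drift is at least
$$\gamma e^{-B_0\varrho^2}\big[cB_0^2\varrho^2-CB_0(1+\varrho^2+K'\varrho)\big]-O(\gamma^{3/2}),$$
with $c,C$ independent of $B_0$. This bound also holds if $\|u_n-s'\|>1$, because then both the drift and the first term are exponentially small in $1/\gamma$.

Choose $B_0$ so that the bracket is at least $1$ for $\varrho\ge1$. Up to an error $o(\gamma)$, the drift of $\chi_s$ is then

- non-negative outside $\mathcal B_s$;
- at least $c_2\gamma$ when $\|u_n-s\|\le K\sqrt\gamma$;
- at least $-C_2\gamma$ inside $\mathcal B_s$.

**Step 3: the combined function.** Define $\psi(0)=0$ and
$$\psi'(w)=\frac{1+B_2\mathbf 1\{w\le-w_0\}}{1+\varepsilon|w|},\qquad \Psi=\sum_{s\in\mathcal C}\psi(W_s)-B_1\sum_{s\in\mathcal S}\chi_s .$$
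This $\psi$ satisfies the condition of Step 1. For $n<\tau$ there are three cases.

1. Suppose $\delta(u_n)\le K$. The nearest critical point lies in $\mathcal S$. For each $s\in\mathcal C$, we have $|W_s(u_n)|<w_0$ if $s$ has the same loss as that point, and $|W_s(u_n)|\ge c/\gamma$ otherwise. In both cases $\psi'(W_s(u_n))\le1$ for large $\lambda$. The drift of $\Psi$ is at most $\gamma(|\mathcal C|C_1-B_1c_2+o(1))$. We choose $B_1$ to make this at most $-\gamma$.

2. Suppose $\delta(u_n)>K$ and $u_n\in\mathcal B_s$ for some $s\in\mathcal S$, which is then unique. All the terms (9) are negative, and the one for $s$ is at most $-cB_2\gamma$. The barriers contribute at most $(B_1C_2+o(1))\gamma$. We choose $B_2$ to make the total at most $-\gamma$.

3. In the remaining case, all the terms (9) are negative and the barriers contribute at most $o(\gamma)$. The term for the nearest critical point is at most $-c\gamma\,\delta(u_n)^2/(1+C\delta(u_n)^2)\le-c\gamma$.

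Finally, $|\Psi|\le C\log\lambda$. By optional stopping, from any time and history, the expected remaining time until $\tau\wedge T_0\wedge2\lambda$ is at most $C\sqrt\lambda\log\lambda$. Markov's inequality on successive blocks of twice this length gives
$$\mathbb P(\tau\wedge T_0\ge2\lambda)\le2^{-c\sqrt\lambda/\log\lambda}.$$
Lemma 4.1 completes the proof. ∎

## C Local Convergence

**Proof of Lemma 4.4.** Work on the event $\{\tau<2\lambda\}$, and put $W_n=R(u_n)-R(u^*)$. In a fixed neighborhood of $u^*$,
$$W_n\asymp\|\nabla R(u_n)\|^2\asymp\|u_n-u^*\|^2 .$$
Let $T_1$ be the first $n\ge\tau$ with $\|u_n-u^*\|^2>\lambda^{3/4}/n$. For $\tau\le t<n<T_1\wedge N_0$,
$$|x_{t+1}^\top u_n|\le\|u_t-u_n\|+\rho_t\le3\lambda^{3/8}/\sqrt t .$$
Hence $u_n^\top V_nu_n\le3\lambda+9\lambda^{3/4}\log N_0\le10\lambda$, and Lemma 4.2 applies.

Set $\beta_n=\varepsilon n/\sqrt\lambda$ and $X_n=e^{\beta_nW_n}$. By (8), a small constant $\varepsilon$ ensures $\beta_{n+1}\gamma_n\le\varepsilon_0$. Also by (8), $n\gamma_n$ is large. Thus (7) gives
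$$\begin{aligned}\mathbb E_nX_{n+1}&\le X_n\exp\big(\beta_nW_n/n+\beta_{n+1}\gamma_n(C\gamma_n-cW_n)\big)\\&\le X_n\exp\big(\gamma_n(C-c\log X_n)\big)\le X_n+C\gamma_n .\end{aligned}$$
The last step holds because the exponent is negative once $X_n$ exceeds a constant.

We have $X_\tau\le C$, and the sum of the $\gamma_n$ up to $N_0$ is at most $\lambda$. At time $T_1\le N_0$, the iterate is still in the fixed neighborhood by (6), so $X_{T_1}\ge\exp(c\lambda^{1/4})$. Optional stopping bounds the probability of this event by $C\lambda\exp(-c\lambda^{1/4})$. ∎

**Proof of Proposition 4.5.** Put $n_0=2\lambda$. On $\{\tau<n_0\}$, the minimizer $u^*$ is known at time $n_0$. We also stop all processes if the bound of Lemma 4.4 fails. Decompose
$$x_t=z_tu^*+\xi_t,\qquad\theta_n=a_nu^*+w_n,\qquad \xi_t,w_n\perp u^*,$$
and set $v_n=w_n/a_n$ when $a_n>0$. Let $T$ be the first $n>N_0$ at which
$$a_n\le0,\quad\text{or}\quad\|v_n\|>n^{-0.45},\quad\text{or}\quad G_n>(\log n)^2 .$$
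We will show that $T=\infty$.

By Lemma 4.4, $\|v_t\|^2\le2\lambda^{3/4}/t$ on $[n_0,N_0]$. Consequently, $\|v_t\|\le\lambda^{-1/8}$ on $[n_0,T)$ and $\|v_t\|\le t^{-0.45}$ on $[N_0^{1/4},T)$.

The matrices $\Sigma=\Sigma(u^*)$ and $A=\nabla^2R(u^*)/f(u^*)$ are positive definite on $(u^*)^\perp$. For $n_0\le t<T$, the query rule and (1)–(2) give
$$z_{t+1}=-v_t^\top\xi_{t+1}+O(\rho_t),$$
$$\mathbb E_t[y_{t+1}\xi_{t+1}]=-Av_t+O(\|v_t\|^2+\rho_t),\qquad \mathbb E_t[\xi_{t+1}\xi_{t+1}^\top]=\Sigma+O(\|v_t\|+\rho_t).$$
In particular,
$$\zeta_t:=\mathbb E_t[y_{t+1}z_{t+1}]=v_t^\top Av_t+O(\|v_t\|^3+\rho_t).$$

Define
$$Z_n=\sum_{t\le n}y_tz_t,\quad Y_n=\sum_{t\le n}y_t\xi_t,\quad b_n=\sum_{t\le n}z_t\xi_t,\quad M_n=\sum_{t\le n}\xi_t\xi_t^\top,$$
$$q_n=\lambda+\sum_{t\le n}z_t^2,\qquad D_n=\sum_{n_0\le t<n}v_t,\qquad Q_n=\sum_{n_0\le t<n}\|v_t\|^2 .$$
For $N_0^{1/4}\le n\le T$, we have $\lambda\le(4\log n)^{10}$, $\sum_{n_0\le t<n}\|v_t\|\le Cn^{0.55}$ and $Q_n\le Cn^{0.1}$. Outside an event of probability $\exp(-c\lambda^{1/40})$, the following hold for all these $n$:
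$$\begin{gathered}M_n=n\Sigma+O(n^{0.55}),\\ Y_n=-AD_n+O(\sqrt n\,\log^{1/8}n),\qquad b_n=-\Sigma D_n+O(\sqrt n\,\log^{1/8}n),\end{gathered}\tag{10}$$
$$Z_n=Z_{n_0}+\sum_{n_0\le t<n}\zeta_t+O\big((Q_n+\sqrt\lambda)^{2/3}\big),\qquad q_n\asymp\lambda+Q_n .\tag{11}$$

To obtain (10), apply (3) for each range $n\in[2^j,2^{j+1}]$. The failure probabilities are at most $Ce^{-cj^{1/4}}$, and $j\ge c\lambda^{1/10}$. For (11), the martingale increments are bounded by $C(\|v_t\|+\rho_t)$. Apply (3) for each range $Q_n+\sqrt\lambda\in[2^j,2^{j+1}]$, with failure probability at most $C\exp(-c2^{j/3})$.

The rest of the proof is deterministic. Fix a finite $N$ with $N_0<N\le T$, and put
$$L=\log N,\qquad S=\sqrt{L(\lambda+L)} .$$
Note that $\lambda\le L^{10}$. Below, $\tilde O$ hides powers of $L$, and $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in $N$.

**Step 1: the gain is logarithmic.** For $\sqrt N<t\le n<N$, we have $a_n\le L$, and so
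$$|x_t^\top\theta_n|=a_n|z_t+v_n^\top\xi_t|\le CLN^{-0.2}\le1 .$$
Thus $H_n\succeq c(\lambda I+\sum_{\sqrt N<t\le n}x_tx_t^\top)$. Lemma 3.1(c), with (4) applied to the points after $\sqrt N$, gives $G_N\le G_{\sqrt N}+CL$. Repeat this until the time is at most $N_0$, and then use Lemma 4.1. The logarithms form a geometric series, so $G_N\le CL$.

**Step 2: the cumulative error is small.** Lemma 3.1(b) gives $Z_n^2\le2G_nq_n$. In particular, $|Z_{n_0}|\le C\sqrt\lambda$. Since $\zeta_t\ge c\|v_t\|^2-C\rho_t$, equation (11) yields
$$cQ_N\le C\sqrt{L(\lambda+Q_N)}+C(Q_N+\sqrt\lambda)^{2/3}.$$
Therefore
$$Q_N\le CS,\qquad q_N\le C(\lambda+L).\tag{12}$$

**Step 3: some $m\in[N^{1/4},N^{1/2}]$ has $Z_m\ge cS$.** Hardy's inequality gives $\sum_{m\le N}\|D_m\|^2/m^2\le4Q_N$. The sum of $1/m$ over $[N^{1/4},N^{1/2}]$ is at least $cL$. Hence some $m$ in this interval satisfies
$$m\|v_m\|^2+\|D_m\|^2/m\le CS/L\le C\sqrt\lambda .$$
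By (10),
$$|v_m^\top Y_m|\le C(S/L+L^{1/4})=o(\sqrt{\lambda L}).$$

Dropping the negative terms in $\Lambda_m$ gives $G_m\le a_m(Z_m+v_m^\top Y_m)$. Also, $a_m\le\sqrt{2G_m/\lambda}$, and $G_m\ge cL$ by (5). It follows that
$$Z_m\ge c\sqrt{\lambda L},\qquad |v_m^\top Y_m|\le Z_m,\qquad G_m\le2a_mZ_m .\tag{13}$$

Next we bound $a_m$. Put $\alpha=\min\{a_m,\lambda^{1/9}\}$. By concavity, $\Lambda_m(\alpha(u^*+v_m))\ge0$. For $n_0<t\le m$ we have $\alpha|z_t+v_m^\top\xi_t|\le1$, and $\log\cosh s\ge s^2/4$ on $[-1,1]$. Thus
$$0\le2\alpha Z_m-\frac{\alpha^2}4\Big(2\lambda+\frac12\sum_{n_0<t\le m}z_t^2-m\|v_m\|^2\Big)\le2\alpha Z_m-c\alpha^2q_m .$$
By (11), $Z_m\le Cq_m$. Hence $\alpha\le C$, and so $a_m\le C$. Now (13) gives $Z_m\ge c\max\{L,\sqrt{\lambda L}\}\ge cS$.

**Step 4: a lower bound at time $N$.** Drop the index $N$ from $a,w,b,M,Y,Z,D$. Define
$$J=Z-b^\top M^{-1}Y,$$
with the inverse taken on $(u^*)^\perp$. Since $\|D\|^2\le NQ_N$, equations (10) and (12) give
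$$b^\top M^{-1}Y=D^\top AD/N+O(\sqrt S\,L^{1/8})=D^\top AD/N+o(S).$$
On the other hand, (11) and convexity of $v\mapsto v^\top Av$ give
$$Z-Z_m\ge\sum_{m\le t<N}v_t^\top Av_t-CS^{2/3}\ge\frac{\|D-D_m\|_A^2}N-CS^{2/3}\ge\frac{D^\top AD}N-o(S).$$
The last step uses $\|D_m\|^2\le\sqrt N\,Q_N$. The two quadratic terms cancel, leaving
$$J\ge Z_m-o(S)\ge cS.\tag{14}$$

**Step 5: the likelihood equations.** By Step 1 and Lemma 3.1(a), both $|a|$ and $\sum_{t\le N}(x_t^\top\theta_N)^2$ are $\tilde O(1)$. Since $w^\top\xi_t=x_t^\top\theta_N-az_t$, equations (10) and (12) give $\|w\|=\tilde O(N^{-1/2})$. Also,
$$\|b\|\le\sum_{t\le N}|z_t|\le\sqrt{Nq_N}.$$

We use the inequalities $|\tanh s-s|\le s^2$ and $|\tanh(s+s')-\tanh s-s'|\le|s'|(|s|+|s'|)$. The two components of $\nabla\Lambda_N(\theta_N)=0$ become
$$Y=ab+Mw+\tilde O(1),\tag{15}$$
$$Z=\lambda a+\sum_{t\le N}z_t\tanh(az_t)+b^\top w+\tilde O(N^{-1/2}).$$
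Eliminating $w$ yields
$$J=\lambda a+\sum_{t\le N}z_t\tanh(az_t)-a\,b^\top M^{-1}b+\tilde O(N^{-1/2}).\tag{16}$$

Suppose that $a\le0$. Put $b'=\sum_{\sqrt N<t\le N}z_t\xi_t$ and $q'=\sum_{\sqrt N<t\le N}z_t^2$. Cauchy–Schwarz gives $b'^\top M^{-1}b'\le q'$ and $\|b-b'\|=\tilde O(N^{1/4})$. Hence
$$b^\top M^{-1}b\le q'+\tilde O(N^{-1/4}).$$
Each term $z_t\tanh(az_t)$ is non-positive. Those with $t>\sqrt N$ have $|z_t|\le CN^{-0.2}$, so they sum to $aq'+\tilde O(N^{-0.2})$. Then (16) gives $J\le\tilde O(N^{-0.2})$, contradicting (14).

Thus $a>0$, and (16) gives $J\le aq_N+o(1)$. By (12) and (14),
$$a\ge c\sqrt{L/(\lambda+L)} .$$
Lemma 3.1(b) gives $\|Y\|^2\le CLN$. Substituting into (15), we obtain
$$\|v_N\|\le\frac CN\Big(\frac{\|Y\|}a+\|b\|+\tilde O(1)\Big)\le C\sqrt{\frac{\lambda+L}N}<N^{-0.45}.$$
Together with Step 1, this shows that $N\ne T$. Hence $T=\infty$. The proposition follows from $\|u_N-u^*\|\le\|v_N\|$ and $\sigma_1(V_N)\le q_N$. ∎

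## D Arbitrary Penalties

**Proof of Theorem 5.2.** Here constants may depend on $\lambda$ and the seed. By (3) and Borel–Cantelli, the martingale parts of $\sum_{t\le n}x_tx_t^\top$ and $\sum_{t\le n}y_tx_t$ almost surely have norm at most $n^{2/3}$ for all large $n$. As in Lemma 4.1, $\sigma_2(V_n)\ge cn$ eventually and $G_n\to\infty$. Lemma 3.1(a) then gives $r_n^2\ge1/n$ eventually.

**Step 1: $\sigma_2(H_n)\ge cn$ eventually.** Fix $K\ge2$. The ball of radius $\sqrt{2n/\lambda}$ contains $\theta_n$ and has a $1$-net of polynomial size. Each label has conditional probability at least $c$. By (3) and Borel–Cantelli, for all large $n$ and all net points $\vartheta$,
$$\#\{t\le n:y_tx_t^\top\vartheta<-K\}\ge c\,\#\{t\le n:|x_t^\top\vartheta|>K\}-n^{2/3}.$$
Take $\vartheta$ nearest to $\theta_n$. Each point counted on the left has logistic loss at least $2(K-1)$ at $\theta_n$, while the total loss is at most $n\log2$. Thus at most $Cn/K+Cn^{2/3}$ points have $|x_t^\top\theta_n|>K+1$.

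For large fixed $K$, removing these points from $V_n$ leaves its second smallest eigenvalue at least $cn$. The remaining points have weight at least $\operatorname{sech}^2(K+1)$ in $H_n$, which proves the claim.

**Step 2: $G_N\le N^{o(1)}$.** Let $e$ be a unit eigenvector for $\sigma_1(H_n)$. Step 1 and Lemma 3.1(a) give $1-(e^\top u_n)^2\le CG_n/(nr_n^2)$. Since $|x_{n+1}^\top u_n|\le\rho_n$,
$$\ell_n\le\frac Cn+\frac{(e^\top x_{n+1})^2}\lambda\le\frac Cn+\frac{CG_n}{nr_n^2}.$$
Put $r=\sqrt{\log N}$. Use this bound when $r_n>r$, and use $H_n\succeq e^{-2r}V_n$ otherwise. From a finite random time on, which does not depend on $N$,
$$G_{n+1}\le\Big(1+\frac C{n\log N}\Big)G_n+\frac Cn+Ce^{2r}\|x_{n+1}\|^2_{V_n^{-1}}+2|\mu_n| .$$
The product of the multiplicative factors over $n<N$ is bounded. By (4), $G_N\le Ce^{2r}\log N=N^{o(1)}$ for all large $N$.

**Step 3: the initial period.** Put $\kappa=N^{4/5}$. Let $T$ be the first time with $\sigma_1(V_T)\ge\kappa$, capped at $N$. Then $T\ge\kappa-\lambda$ and $\sigma_1(V_T)\le\kappa+1$. For a corresponding unit eigenvector $e$, equations (1)–(2) and the martingale bound give
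$$\sum_{k\le n<T}\big(1-(e^\top u_n)^2\big)\le C\kappa .$$
Since $h$ is even and Lipschitz, $\sum\|h(u_n)-h(e)\|^2\le C\kappa$ over the same range. By Lemma 3.1(b) and Step 2, $\|\sum h(u_n)\|\le CT^{2/3}$. A mean minimizes the sum of squared deviations, so
$$\sum_{k\le n<T}\|h(u_n)\|^2\le\sum_{k\le n<T}\|h(u_n)-h(e)\|^2+\frac{CT^{4/3}}{T-k}\le CN^{4/5}.$$

**Step 4: the remaining period.** For $T\le n<N$, Lemma 3.1(a) gives $\kappa r_n^2\le C(1+r_n^2)G_n$. Hence
$$N^{-1/2}\le r_n\le N^{-2/5+o(1)} .$$
It follows that $H_n\succeq cV_n\succeq c\kappa I$ and $\ell_n\le C/\kappa$. By Lemma 3.1(c),
$$\|\Delta_n\|^2\le C\ell_n/\kappa,\qquad\|\Delta_n-y_{n+1}H_n^{-1}x_{n+1}\|\le C(\ell_n+\rho_n)/\kappa .$$
In particular, $\|\Delta_n\|\le r_n/2$. As $R$ is homogeneous of degree zero, Taylor expansion gives
$$R(u_{n+1})-R(u_n)\le-\frac{f(u_n)}{r_n}\,h(u_n)^\top H_n^{-1}y_{n+1}x_{n+1}+\frac{CN}{\kappa}(\ell_n+\rho_n).\tag{17}$$

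Put $g_n=f(u_n)\|h(u_n)\|^2_{H_n^{-1}}/r_n$. Since $\kappa r_n\ge1$, the first term on the right has conditional mean $-g_n+O(\rho_n)$ and absolute value at most $C\sqrt{g_n}$.

Center this term and restrict it to the predictable event $\{n\ge T,\ N^{-1/2}\le r_n\le1\}$. Apply the supermartingale of Section 3.3 with a small constant $s$. With probability at least $1-N^{-2}$, the centered sum is at most $\frac12\sum g_n+C\log N$. By Borel–Cantelli this holds for all large $N$, and for those $N$ the restriction keeps every $n\in[T,N)$.

Summing (17), and using (4) and $0\le R\le1$, we obtain
$$\sum_{T\le n<N}g_n\le CN^{1/5}\log N .$$
Finally, $g_n\ge c\|h(u_n)\|^2/(Nr_n)\ge N^{-3/5-o(1)}\|h(u_n)\|^2$. Together with Step 3, this gives $\sum_{n<N}\|h(u_n)\|^2\le N^{4/5+o(1)}$. The theorem follows from (1). ∎
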